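\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CH}{\mathcal H}
\newcommand{\CX}{\mathcal X}
\newcommand{\CY}{\mathcal Y}
\newcommand{\CT}{\mathcal T}
\newcommand{\CN}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\bad}{bad}

\title{Regularization and Agnostic Multiclass Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
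\maketitle

\begin{abstract}
Asilis, Devic, Dughmi, Sharan and Teng proved that structural risk minimization (SRM) solves learnable multiclass problems once the regularizer may inspect the test point and the unlabeled training points. Their theorem assumes realizable data and countably many labels, and it loses a factor of 2 in transductive error. We address all three restrictions.

In the realizable case, a short argument removes the factor of 2, allows arbitrary label sets, and also yields optimal PAC sample complexity. Our main result removes realizability. Every class of DS dimension $d$, over any label set, has a \emph{random} regularizer of the same kind for which SRM over the class itself has agnostic transductive error $\widetilde O(d/\sqrt n)$. The dependence on $n$ is optimal up to logarithms. Randomness is necessary, since deterministic regularizers can be forced to incur agnostic transductive error $1/2$ on a class of two constant functions. The same construction shows that these random regularizers characterize agnostic PAC learnability.
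\end{abstract}

\section{Introduction}

Learning algorithms are commonly built by minimizing training error plus a penalty over a hypothesis class $\CH$. This template, structural risk minimization (SRM), suffices for binary classification even with no penalty. It does not suffice for multiclass classification with arbitrary label sets, where some learnable classes have no learner whose outputs lie in $\CH$ \citep{DS14}.

\citet{ADDST} repaired the template using \emph{local unsupervised regularizers}, which are penalties $\psi(h,S_\CX,x)$ that may depend on the unlabeled training points $S_\CX$ and the test point $x$. Their main theorem (Theorem~4.7 in the arXiv version) states that, for countable label sets, some such regularizer attains the optimal realizable transductive error within a factor of 2.

Their regularizer serves only to choose among hypotheses that fit the sample perfectly. On noisy data a regularizer must be weighed against training error, and they remark that their deterministic construction does not seem to extend to this case. They do give an optimal randomized agnostic learner for finite label sets. Its construction, however, places a prior on all labelings of the sample rather than on $\CH$. The following question is therefore left open.

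\begin{quote}
\emph{Can SRM over $\CH$, with a penalty that never sees the training labels, learn every learnable multiclass problem in the agnostic case?}
\end{quote}

\paragraph{Contributions.}
We answer the question affirmatively using random regularizers, and we sharpen the realizable theorem along the way. Let $\CH$ have DS dimension $d$ and an arbitrary label set.
\begin{enumerate}
\item In the realizable case, deterministic local unsupervised regularizers match every deterministic learner. In particular, the factor of 2 disappears, and the optimal PAC sample complexity is attainable (Theorem~\ref{thm:realizable}).
\item In the agnostic case, a random local unsupervised regularizer attains transductive error $O(d\log^5 n/\sqrt n)$. A different setting of one parameter gives an agnostic PAC learner (Theorem~\ref{thm:main}). This is our main result.
\item No deterministic local unsupervised regularizer guarantees vanishing agnostic transductive error, even for two constant functions (Proposition~\ref{prop:lower}).
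\end{enumerate}
Our agnostic bounds do not improve upon those of unrestricted learners. Their content is that SRM over $\CH$ attains them, with no dependence on the number of labels.

\paragraph{Techniques and connections.}
On a noisy sample, only some of a hypothesis's labels are supported by the data, and the regularizer does not know which. When the label set is infinite, the remaining labels can vary over an enormous range among the near-minimizers. We \emph{mark} a sparse random set of labels at a few sample points and reward hypotheses for using them. Labels supported by the data are rarely marked. Wherever the near-minimizers have many labels to choose from, a marked one is available and wins. The unmarked labels of a near-minimizer thus come from short lists, and they contain nearly all of its useful information. We compress them into a summary, and add a second perturbation so that all near-minimizers share one summary. A small local term then favors hypotheses that agree with their own summary at the test point. Doing this at logarithmically many scales gives the rate $n^{-1/2}$.

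\subsection{Related Work}

The closest work is that of \citet{ADDST}, whose framework we adopt. Deterministic local regularizers without access to unlabeled data fail already in the realizable case, both transductively \citep{JAD} and in the PAC model \citep{Hou}. \citet{ADDST25} obtain proper learners for finite problems by regularizing distributions over hypotheses when the marginal on $\CX$ is known. The agnostic-to-realizable reduction of \citet{HKLM} can be read as unsupervised regularization, but it optimizes over predictors outside $\CH$ and its bounds depend on the number of labels.

For unrestricted learners, finite DS dimension characterizes learnability \citep{DS14,BCDMY}. \citet{Pab} determined the optimal realizable sample complexity, using the learner of \citet{ACSZ}. Together with \citet{Cohen}, this gives agnostic sample complexity $\widetilde\Theta(d/\epsilon+(d_N+\log(1/\delta))/\epsilon^2)$, where $d_N\le d$ is the Natarajan dimension. \citet{Dew} treats the agnostic transductive model. These learners are not given as SRM over $\CH$.

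Several of our tools are borrowed. \citet{DMY} learn agnostically by compressing the part of the sample that a hypothesis gets right. Separating a minimizer from its competitors by random weights is the idea of the isolation lemma \citep{MVV}, and our use of memoryless noise follows \citet{KV}. Lemma~\ref{lem:hidden} uses the $\epsilon$-net argument of \citet{HW}. Deriving generalization from a stable margin is in the spirit of \citet{BE}, and the passage from random perturbations to a penalty on distributions is that of \citet{HS}.

\section{Preliminaries}

\subsection{Notation}

We write $[m]=\{1,\dots,m\}$ and $a_+=\max(a,0)$. The indicator of a statement $P$ is $[P]$. Deleting entry $i$ from a sequence $Z$ gives $Z_{-i}$, and deleting the entries in a set $I$ gives $Z_{-I}$. Constants hidden by $O(\cdot)$ are universal.

\subsection{Learning Theory}

Fix a domain $\CX$, a label set $\CY$, and a nonempty class $\CH\subseteq\CY^\CX$. For a sample $Z=((x_i,y_i))_{i\in[N]}$, let $Z_\CX=(x_i)_{i\in[N]}$ and
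\[
\err_Z(h)=\sum_{i=1}^N[h(x_i)\ne y_i],\qquad L_Z(h)=\frac{\err_Z(h)}N,\qquad \opt(Z)=\min_{h\in\CH}\err_Z(h).
\]
For a distribution $D$ on $\CX\times\CY$, let $L_D(h)=\P_{(x,y)\sim D}(h(x)\neq y)$. A sample or distribution is \textbf{realizable} if some $h\in\CH$ has zero error on it. A \textbf{learner} maps samples to functions $\CX\to\CY$.

\begin{definition}
A \textbf{local unsupervised regularizer} \citep{ADDST} assigns a value $\psi(h,S_\CX,x)\in\R_{\ge0}$ to each $h\in\CH$, finite sequence $S_\CX$ in $\CX$, and $x\in\CX$. It \textbf{induces} a learner $A$ if each prediction $A(S)(x)$ equals $h(x)$ for some minimizer $h\in\CH$ of
\[ L_S(h)+\psi(h,S_\CX,x). \]
A \textbf{random} local unsupervised regularizer is a family $(\psi_\omega)$ indexed by a random seed $\omega$ that is independent of the data. It induces the randomized learner $(A_\omega)$ if $\psi_\omega$ induces $A_\omega$ for every $\omega$.
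\end{definition}

The regularizers we build take finitely many values at each sample size, so minimizers exist. Our guarantees cover all induced learners, however they break ties.

Like \citet{ADDST}, we assume measurability of the functions that we integrate.\footnote{This is automatic for our construction when $\CX$ and $\CY$ are countable. In general, our seed is a point in a product of finite probability spaces, which we equip with the Radon product measure. For a fixed sample, the objective value of each $h$ depends on finitely many coordinates. The events in the transductive analysis are then finite Boolean combinations of open sets, and Fubini's theorem applies to them.}

\subsection{Error: Transductive and PAC}

The \textbf{agnostic transductive error} of $A$ with $n$ training points is
\[
\sup_{Z\in(\CX\times\CY)^{n+1}}\ \frac1{n+1}\left(\sum_{i=1}^{n+1}\P\big(A(Z_{-i})(x_i)\ne y_i\big)-\opt(Z)\right),
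\]
where the probability is over the learner's randomness. Restricting the supremum to realizable $Z$ gives the \textbf{realizable transductive error}.

The learner is an \textbf{agnostic PAC learner} with sample complexity $m(\epsilon,\delta)$ if, for every $D$ and $n\ge m(\epsilon,\delta)$, we have $L_D(A(S))\le\inf_{h\in\CH}L_D(h)+\epsilon$ with probability at least $1-\delta$. Here the probability is over $S\sim D^n$ and the learner's randomness. Realizable PAC learning requires this only for realizable $D$.

\section{The DS Dimension and Sample Compression}

A finite nonempty set $V\subseteq\CY^k$ is a \emph{pseudo-cube} if, for each $v\in V$ and $i\in[k]$, some element of $V$ differs from $v$ exactly at coordinate $i$. The \textbf{DS dimension} of $\CH$ is the supremum of those $k$ for which the restriction of $\CH$ to some $k$ points contains a pseudo-cube. Every PAC learnable class has finite DS dimension \citep{DS14}. We use the following converse.

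\begin{theorem}[\citealp{Pab}]\label{thm:pab}
Over any label set, a class of DS dimension $d$ has a deterministic realizable PAC learner with sample complexity $O((d+\log(2/\delta))/\epsilon)$.
\end{theorem}

A class of dimension $0$ has a single element, so we assume $d\ge1$. Our agnostic results use the dimension only through the following known consequence \citep{MY,DMY,Pab}. Appendix~\ref{app:compression} recalls its proof in the form that we need.

\begin{lemma}\label{lem:compression}
Let $\CH$ have DS dimension $d$ and let $n\ge2$. There are an integer $1\le\kappa=O(d\log n)$ and functions $f_\tau:\CX\to\CY$, indexed by $\tau\in(\CX\times\CY)^\kappa$, with the following property. For each nonempty realizable set $T$ of at most $n+1$ examples, some $\tau\in T^\kappa$ satisfies $f_\tau(x)=y$ for all $(x,y)\in T$.
\end{lemma}

We fix one such $\tau$ for each $T$ and call it the \textbf{compression} of $T$. The compression of the empty set is the symbol $\varnothing$, and $f_\varnothing$ is any fixed function. Let $\CT=(\CX\times\CY)^\kappa\cup\{\varnothing\}$.

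\section{Structural Risk Minimization in the Realizable Case}

A hypothesis that fits the sample perfectly carries a copy of the training labels. The regularizer can read them off and run any learner it likes.

\begin{theorem}\label{thm:realizable}
Let $\CY$ be arbitrary and let $A$ be a deterministic learner. There is a $\{0,1\}$-valued local unsupervised regularizer whose induced learners $A'$ all satisfy
\[ A(S)(x)=h^*(x)\quad\Longrightarrow\quad A'(S)(x)=h^*(x) \]
for every $h^*\in\CH$, every sample $S$ labeled by $h^*$, and every $x$. Consequently:
\begin{enumerate}
\item Some local unsupervised regularizer attains exactly the optimal realizable transductive error among deterministic learners. Random regularizers likewise match every randomized learner.
\item If $\CH$ has DS dimension $d$, then some local unsupervised regularizer attains realizable PAC sample complexity $O((d+\log(2/\delta))/\epsilon)$.
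\end{enumerate}
\end{theorem}

\begin{proof}
Let $S^h$ be the sequence $S_\CX$ labeled by $h$, and set $\psi(h,S_\CX,x)=[A(S^h)(x)\ne h(x)]$. If $S=S^{h^*}$ and $A(S)(x)=h^*(x)$, then $h^*$ has objective value $0$. Every minimizer $h$ therefore has $S^h=S$ and $h(x)=A(S^h)(x)=h^*(x)$.

For (1), the transductive error of a deterministic learner takes finitely many possible values at each $n$, so there is a learner $A$ that is optimal at every $n$. For a randomized learner, apply the construction to each value of its seed. For (2), take $A$ from Theorem~\ref{thm:pab}.
\end{proof}

\begin{remark}
The regularizer of \citet{ADDST} has the additional property of treating the test point and the training points symmetrically. Their definition does not require this, and ours does not have it. Theorem~\ref{thm:realizable} shows that the definition itself places no restriction on performance in the realizable case.
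\end{remark}

\section{Agnostic Learning}

On noisy data, no hypothesis need carry a copy of the labels, and the previous argument breaks down. We first show that the SRM form is now a real restriction.

\subsection{An Impossibility Result}

\begin{proposition}\label{prop:lower}
Let $\CH$ consist of the constant functions $0$ and $1$. Every deterministic local unsupervised regularizer induces a learner whose agnostic transductive error is at least $1/2$ for all odd $n$.
\end{proposition}

\begin{proof}
Break ties in favor of $1$. Fix any $N=n+1$ unlabeled points. Since $\psi$ does not see labels, each $i$ has a threshold $\theta_i\in\{0,\dots,N\}$ such that the learner predicts $1$ at $x_i$ exactly when at least $\theta_i$ of the other labels are $1$. Rank the indices by increasing threshold, and let $c$ be the threshold of rank $N/2$. Give label $1$ to the $c$ indices of highest rank and label $0$ to the rest.

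An index in the upper half with label $1$ sees $c-1<\theta_i$ ones, so it is misclassified. An index in the lower half with label $0$ sees $c\ge\theta_i$ ones, so it is misclassified too. The number of mistakes is therefore at least
\[ \min(c,N/2)+\min(N-c,N/2)=N/2+\min(c,N-c)=N/2+\opt(Z).\qedhere \]
\end{proof}

\subsection{Learning with Random Regularizers}

Randomness overcomes this obstacle for every learnable class.

\begin{theorem}\label{thm:main}
Let $\CX$ and $\CY$ be arbitrary, and let $\CH\subseteq\CY^\CX$ have finite DS dimension $d$.
\begin{enumerate}
\item There is a random local unsupervised regularizer whose induced learners all have agnostic transductive error $O(d\log^5n/\sqrt n)$ for $n\geq 2$.
\item There is a random local unsupervised regularizer whose induced learners $A$ all satisfy, for every distribution $D$ and every $n\ge2$,
\[
\E_{S\sim D^n,\,\omega}\Big(L_D(A(S))-\inf_{h\in\CH}L_D(h)\Big)_+=O\Big((d^2/n)^{1/3}\log^5n\Big).
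\]
\end{enumerate}
In particular, a class is agnostically PAC learnable if and only if it has a random local unsupervised regularizer that induces at least one learner and whose induced learners are all agnostic PAC learners.
\end{theorem}

The exponent of $n$ in (1) is optimal whenever $|\CH|\ge2$. Indeed, transductive error bounds expected excess risk, and the latter is $\Omega(n^{-1/2})$ for the standard problem of a slightly biased coin placed at a point where two hypotheses differ.

\paragraph{Parameters.}
We construct the regularizer separately for each $n$. Let $\kappa$ be as in Lemma~\ref{lem:compression}. We assume that $\kappa\le\sqrt n$ and that $n$ exceeds a universal constant; otherwise the claimed bounds are trivial and we take $\psi=0$. Fix an integer \emph{margin parameter} $1\le b\le n/4$. Let $M=2^J$ be the power of two with $\sqrt{n/b}\le M<2\sqrt{n/b}$, and set
\[
t=\lceil8\kappa\ln n\rceil,\qquad W=bJ,\qquad w_s=\frac{2^s}M,\qquad K_s=\frac t{w_s},\qquad\lambda_s=W(K_s+1).
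\]
Note that $2\le M\le n$ and $t\le n$. A \emph{scale} is an index $s\in\{0,\dots,J-1\}$.

\paragraph{The seed.}
All of the following choices are independent.
\begin{itemize}
\item \emph{Probes.} Draw $M$ uniform indices into the sample, with replacement. Let $u_1,\dots,u_M$ be the unlabeled points at these indices. Scale $s$ uses the first $2^s$ probes.
\item \emph{Marks.} For each scale $s$, each $j\le2^s$ and each $a\in\CY$, mark $(s,j,a)$ with probability $1/(3n)$.
\item \emph{Noise.} For each scale $s$ and each $\tau\in\CT$, let $\zeta_s(\tau)=W\cdot(K_s-\gamma_{s,\tau})_+$, where $\gamma_{s,\tau}$ is geometric with $\P(\gamma_{s,\tau}\ge k)=(1-w_s)^k$ for $k=0,1,2,\dots$.
\end{itemize}

\paragraph{The regularizer.}
For $h\in\CH$, let $U_s(h)$ be the set of $j\le2^s$ for which $(s,j,h(u_j))$ is unmarked. The \textbf{summary} $\tau_s(h)$ is the compression of $\{(u_j,h(u_j)):j\in U_s(h)\}$. The \textbf{level} of $h$ at $x$ records the scale from which all summaries predict $h(x)$:
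\[
\lev(h,x)=\min\big\{s\in\{0,\dots,J\}:\ f_{\tau_r(h)}(x)=h(x)\text{ whenever }s\le r<J\big\}.
\]
We must also penalize hypotheses whose behavior on the probes misrepresents their behavior on the sample.

\begin{definition}\label{def:hidden}
Given points $x_1,\dots,x_N$, a set $I\subseteq[N]$ is \textbf{$s$-hidden} for $h$ if there is a $\tau'$, equal to $\varnothing$ or to a $\kappa$-tuple from $\{(u_j,h(u_j)):j\le2^s\}$, such that:
\begin{enumerate}
\item $f_{\tau'}(x_i)\ne h(x_i)$ for all $i\in I$; and
\item for every $\kappa$-tuple $\tau$ from $\{(x_i,h(x_i)):i\in I\}$, at most $t$ indices $j\le2^s$ satisfy $f_\tau(u_j)=h(u_j)\ne f_{\tau'}(u_j)$.
\end{enumerate}
We write $R_s(h)$ for the largest size of an $s$-hidden set.
\end{definition}

The empty set is always hidden. The number $R_s(h)$ depends on the unlabeled points and the probes, but not on the marks or the noise. Our regularizer is
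\[
\psi_\omega(h,S_\CX,x)=\frac{\pen(h,S_\CX)+b\cdot\lev(h,x)}n,\qquad
\pen(h,S_\CX)=\sum_{s=0}^{J-1}\Big(w_sR_s(h)+\lambda_s|U_s(h)|+\zeta_s(\tau_s(h))\Big).
\]

\paragraph{Margins.}
Keep the parameters, probe points, marks and noise fixed. For a sample $Z$ of any length, define
\[
\Phi_Z(h)=\err_Z(h)+\pen(h,Z_\CX),\qquad\Phi_Z(h,x)=\Phi_Z(h)+b\cdot\lev(h,x).
\]
These quantities are bounded multiples of $1/M$. The \textbf{margin} of an example $(x,y)$ is
\[
\mu(Z;x,y)=\min_{h\in\CH:\,h(x)\ne y}\Phi_Z(h,x)-\min_{h\in\CH}\Phi_Z(h,x),
\]
where the minimum of an empty set is $\infty$. When $|S|=n$, the SRM objective is $\Phi_S(h,x)/n$. Hence every induced learner predicts $y$ at $x$ if $\mu(S;x,y)>0$. Both parts of Theorem~\ref{thm:main} rest on the following bound.

\begin{proposition}\label{prop:margin}
Let $N\in\{n,n+1\}$, fix any $Z\in(\CX\times\CY)^N$, and draw the seed with probes taken from $Z_\CX$. Let $\bad(Z)$ be the number of $i\in[N]$ with $\mu(Z;x_i,y_i)<b$. Then
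\[ \E\big(\bad(Z)-\opt(Z)\big)_+=O\big(\kappa\sqrt{bn}\log^4n\big). \]
\end{proposition}

\begin{proof}[Proof sketch]
Appendix~\ref{app:margin} has the complete argument. An empirical risk minimizer has penalty at most $B=\widetilde O(\kappa\sqrt{bn})$ with high probability. A minimizer $h_0$ of $\Phi_Z$ therefore makes at most $\opt(Z)+B$ mistakes and has $R_s(h_0)\le B/w_s$. It follows that at most $2B/w_s$ of its correctly labeled points have level $s$. All of these points have margin at least $b$ if the near-minimizers of $\Phi_Z$ share their summary at scale $s$. The marks and noise ensure this except with probability $2w_s$. Each scale thus costs $O(B)$ points in expectation.
\end{proof}

Deleting one example changes each margin by less than $2$. Taking $b=2$ then gives part (1) of the theorem, and a larger $b$ gives part (2). See Appendix~\ref{app:main}.

\subsection{Regularizing Randomized Hypotheses}

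\citet[Section~4.3]{ADDST} admit randomness in a different way. A deterministic penalty $\bar\psi(P,S_\CX,x)$ is placed on distributions $P$ over the restrictions of $\CH$ to the training and test points. The learner minimizes $\E_{h\sim P}L_S(h)+\bar\psi(P,S_\CX,x)$ and predicts with a draw from the minimizer. Our transductive bound holds in that formulation too, as we prove in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:dist}
Let $\CY$ be countable and let $\CH$ have DS dimension $d$. Some deterministic local unsupervised regularizer for randomized hypotheses has the property that all its induced learners attain agnostic transductive error $O(d\log^5n/\sqrt n)$.
\end{corollary}

\section{Conclusion}

Local unsupervised regularization loses nothing in the realizable case. With randomness, it learns every learnable multiclass problem in the agnostic case as well. Three questions remain. First, our transductive bound is linear in $d$, whereas unrestricted learners suggest that $\sqrt d$ should be possible. Second, our PAC bound decays as $n^{-1/3}$ and yields polynomial dependence on $1/\delta$, both of which fall short of unrestricted learners. Third, Proposition~\ref{prop:lower} concerns only the transductive model, and we do not know whether deterministic regularizers suffice for agnostic PAC learning over infinite label sets.

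\appendix

\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:compression}}\label{app:compression}

Let $A$ be the learner of Theorem~\ref{thm:pab}. There is an $m=O(d)$ such that, for every distribution on a finite realizable set $T$, some $S\in T^m$ gives $A(S)$ error at most $1/4$. By the minimax theorem, there is a distribution over $S\in T^m$ under which each example of $T$ is misclassified with probability at most $1/4$.

Draw $r=\lfloor8\ln(n+1)\rfloor+1$ independent samples from this distribution. By Hoeffding's inequality, a given example is misclassified by at least half of the $r$ resulting predictors with probability at most $e^{-r/8}<1/(n+1)$. Hence, for some choice of samples, a strict majority is correct on every example of $T$. Set $\kappa=rm$. Define $f_\tau$ by splitting $\tau$ into $r$ blocks of length $m$, running $A$ on each, and taking a plurality vote. \qed

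\subsection{Proof of Proposition~\ref{prop:margin}}\label{app:margin}

Fix $Z$, write $\Phi=\Phi_Z$, and choose $h^*\in\CH$ with $\err_Z(h^*)=\opt(Z)$ before drawing the seed. We use $e^{-t}\le n^{-8\kappa}$ throughout. The first lemma says that $h^*$ hides few points, and that the correct labels which a summary fails to predict form a hidden set.

\begin{lemma}\label{lem:hidden}
With probability at least $1-1/N$, both of the following hold at every scale $s$.
\begin{enumerate}
\item $R_s(h^*)\le4tN/2^s$.
\item For every $h\in\CH$, the set $\{i\in[N]:y_i=h(x_i)\ne f_{\tau_s(h)}(x_i)\}$ is $s$-hidden for $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $\tau$ and $\tau'$ range over $\kappa$-tuples from $\{(x_i,h^*(x_i)):i\in[N]\}$, with $\tau'=\varnothing$ also allowed. Put
\[ \Delta(\tau,\tau')=\{i\in[N]:f_\tau(x_i)=h^*(x_i)\ne f_{\tau'}(x_i)\}. \]
There are at most $2N^{2\kappa}$ such sets, and they do not depend on the seed. Suppose one of them has size $qN>4tN/2^s$, and let $X$ count the probe indices among the first $2^s$ that land in it. Then
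\[ \P(X\le t)\le2^t\,\E\,2^{-X}=2^t(1-q/2)^{2^s}\le2^te^{-2t}\le e^{-t}. \]
So, except with probability $2JN^{2\kappa}e^{-t}$, at every scale $s$ each set $\Delta(\tau,\tau')$ hit by at most $t$ of the first $2^s$ probes has size at most $4tN/2^s$.

Assume this event, and let $I\neq\emptyset$ be $s$-hidden for $h^*$ with witness $\tau'$. Let $\tau$ be the compression of $\{(x_i,h^*(x_i)):i\in I\}$. The first condition of Definition~\ref{def:hidden} gives $I\subseteq\Delta(\tau,\tau')$. The second says that this set is hit at most $t$ times. Hence $|I|\le4tN/2^s$.

(2) Fix the probes, a scale $s$, and a $\kappa$-tuple $\tau$ of examples of $Z$. The triples $(s,j,f_\tau(u_j))$ for $j\le2^s$ are marked independently. The probability that more than $t$ of them are marked is at most $\binom{2^s}t(3n)^{-t}\le e^{-t}$. So, except with probability $JN^\kappa e^{-t}$, this happens for no $s$ and no such $\tau$.

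Assume this event. Let $I$ be the set in (2), and take $\tau'=\tau_s(h)$. The first condition of Definition~\ref{def:hidden} is immediate. For the second, note that any $\kappa$-tuple $\tau$ from $\{(x_i,h(x_i)):i\in I\}$ consists of examples of $Z$. Suppose $f_\tau(u_j)=h(u_j)\ne f_{\tau'}(u_j)$ for some $j\le 2^s$. Since $f_{\tau'}$ agrees with $h$ at all probes in $U_s(h)$, we have $j\notin U_s(h)$. Thus $(s,j,f_\tau(u_j))=(s,j,h(u_j))$ is marked, which happens for at most $t$ indices $j$.

The total failure probability is at most $3JN^{2\kappa}e^{-t}\le3n\cdot n^{4\kappa}\cdot n^{-8\kappa}\le1/N$.
\end{proof}

Call scale $s$ \textbf{isolated} if all $h\in\CH$ with $\Phi(h)<\min\Phi+W$ have the same summary $\tau_s(h)$.

\begin{lemma}\label{lem:isolation}
Scale $s$ is isolated with probability at least $1-2w_s$.
\end{lemma}

\begin{proof}
Condition on the probes and on the marks and noise of all other scales. Define
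\[ G(h)=\Phi(h)-\zeta_s(\tau_s(h)),\qquad\CN=\{h\in\CH:G(h)<\min G+\lambda_s\}. \]
Neither depends on $\zeta_s$. Moreover, $G(h)$ depends on the marks of scale $s$ only through the term $\lambda_s|U_s(h)|$. Since $0\le\zeta_s\le WK_s=\lambda_s-W$, we have
\begin{equation}\label{eq:window}
\Phi(h)<\min\Phi+W\quad\Longrightarrow\quad h\in\CN.
\end{equation}

\emph{Step 1: the unmarked labels come from short lists.} For $j\le2^s$, let
\[ \Lambda_j=\{h(u_j):h\in\CN,\ j\in U_s(h)\}. \]
We claim that $\P(|\Lambda_j|>3n^2)\le e^{-t}$. Condition also on all marks other than those of the form $(s,j,\cdot)$. For each label $a$ taken by $\CH$ at $u_j$, put
\[ c(a)=\min_{h:\,h(u_j)=a}G(h)-\lambda_s\cdot[(s,j,a)\text{ is unmarked}]. \]
The function $c$ takes finitely many values and does not depend on the marks $(s,j,\cdot)$. If $a\in\Lambda_j$ and $(s,j,a')$ is marked, then
\[ c(a)+\lambda_s<\min G+\lambda_s\le c(a')+\lambda_s, \]
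so $c(a)<c(a')$.

The claim is trivial if $\CH$ takes at most $3n^2$ labels at $u_j$. Otherwise, choose $3n^2$ labels with the smallest values of $c$, without looking at their marks. If any of them is marked, then $\Lambda_j$ is contained in the chosen set. None is marked with probability $(1-\frac1{3n})^{3n^2}\le e^{-n}\le e^{-t}$. This proves the claim.

Each summary of a member of $\CN$ is either $\varnothing$ or a $\kappa$-tuple of pairs $(u_j,a)$ with $a\in\Lambda_j$. Thus, except with probability $ne^{-t}$, the set $\Sigma=\{\tau_s(h):h\in\CN\}$ satisfies
\[ |\Sigma|\le(3n^3)^\kappa+1\le n^{4\kappa}. \]

\emph{Step 2: one summary wins by $W$.} Fix marks for which this bound holds. For $\tau\in\Sigma$, put
\[ g(\tau)=\min\{G(h):h\in\CN,\ \tau_s(h)=\tau\},\qquad v(\tau)=g(\tau)-W\gamma_{s,\tau}. \]
Given the other geometric variables, there is an integer $k\ge0$ such that $\tau$ minimizes $v$ exactly when $\gamma_{s,\tau}\ge k$. If $\gamma_{s,\tau}\ge k+1$, then $v(\tau)\le v(\tau')-W$ for all other $\tau'\in\Sigma$. When the latter inequalities hold, we say that $\tau$ \emph{wins by $W$}. Therefore
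\[ \P(\tau\text{ wins by }W)\ge(1-w_s)\,\P(\tau\text{ minimizes }v). \]
The events on the left are disjoint, and some $\tau$ always minimizes $v$. Summing over $\Sigma$, some $\tau$ wins by $W$ with probability at least $1-w_s$.

Except with probability $|\Sigma|(1-w_s)^{K_s}\le n^{4\kappa}e^{-t}$, all the variables $\gamma_{s,\tau}$ with $\tau\in\Sigma$ are at most $K_s$. In that case $g+\zeta_s=v+WK_s$ on $\Sigma$. If also $\tau$ wins by $W$, then each $h\in\CN$ with $\tau_s(h)\ne\tau$ satisfies
\[ \Phi(h)\ge g(\tau)+\zeta_s(\tau)+W\ge\min\Phi+W. \]
By \eqref{eq:window}, the scale is then isolated. The total failure probability is at most $w_s+(n+n^{4\kappa})e^{-t}\le2w_s$, since $w_s\ge1/n$.
\end{proof}

We can now prove the proposition.

\begin{proof}
Set $B=4JtN/M+3bJ^2tM$, and assume the event of Lemma~\ref{lem:hidden}. At each scale,
\[ w_sR_s(h^*)\le4tN/M,\qquad\lambda_s|U_s(h^*)|+\zeta_s(\tau_s(h^*))\le3WK_s2^s=3bJtM. \]
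Hence $\Phi(h^*)\le\opt(Z)+B$. Let $h_0$ minimize $\Phi$. All penalty terms are nonnegative and $\err_Z(h_0)\ge\opt(Z)$, so
\begin{equation}\label{eq:h0}
\err_Z(h_0)\le\opt(Z)+B,\qquad R_s(h_0)\le B/w_s\quad\text{at every scale }s.
\end{equation}

For $0\le s\le J$, let $I_s=\{i:h_0(x_i)=y_i,\ \lev(h_0,x_i)=s\}$. With $w_J=1$, we claim that
\begin{equation}\label{eq:levels}
|I_s|\le2B/w_s.
\end{equation}
For $s=0$ this holds because $B/w_0=BM\ge N$. For $s\ge1$, each $i\in I_s$ has $f_{\tau_{s-1}(h_0)}(x_i)\ne h_0(x_i)$, by minimality of the level. Lemma~\ref{lem:hidden}(2) and \eqref{eq:h0} then give $|I_s|\le R_{s-1}(h_0)\le2B/w_s$.

Suppose that $s<J$ is isolated and $i\in I_s$. Then $f_{\tau_s(h_0)}(x_i)=y_i$ and $\Phi(h_0,x_i)=\Phi(h_0)+bs$. Consider any $h$ with $h(x_i)\ne y_i$. There are two cases.
\begin{itemize}
\item If $\Phi(h)\ge\Phi(h_0)+W$, then $\Phi(h,x_i)\ge\Phi(h_0)+b(s+1)$, because $W=bJ$.
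\item Otherwise, isolation gives $\tau_s(h)=\tau_s(h_0)$. Thus $f_{\tau_s(h)}(x_i)=y_i\ne h(x_i)$, and so $\lev(h,x_i)\ge s+1$. Again $\Phi(h,x_i)\ge\Phi(h_0)+b(s+1)$.
\end{itemize}
Hence $\mu(Z;x_i,y_i)\ge b$.

An index counted by $\bad(Z)$ is therefore a mistake of $h_0$, or lies in $I_J$, or lies in $I_s$ for a scale $s$ that is not isolated. By \eqref{eq:h0} and \eqref{eq:levels},
\[ \big(\bad(Z)-\opt(Z)\big)_+\le3B+\sum_{s=0}^{J-1}\frac{2B}{w_s}\cdot[s\text{ is not isolated}]. \]
Outside the event of Lemma~\ref{lem:hidden}, the left side is at most $N$. Lemma~\ref{lem:isolation} now gives
\[ \E\big(\bad(Z)-\opt(Z)\big)_+\le(4J+3)B+1. \]
Finally, $J=O(\log n)$, $t=O(\kappa\log n)$, and both $N/M$ and $bM$ are at most $2\sqrt{bn}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}\label{lem:delete}
Fix the probe points, marks and noise. Deleting one example from $Z$ changes each finite margin $\mu(Z;x,y)$ by less than $2$. Infinite margins remain infinite.
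\end{lemma}

\begin{proof}
Whether $I$ is hidden for $h$ depends only on the probes and the points indexed by $I$. Subsets of hidden sets are hidden. A deletion therefore lowers each $R_s(h)$ by $0$ or $1$, and it does the same to $\err_Z(h)$. The level is unchanged. Since $\sum_{s<J}w_s=1-1/M$, each $\Phi_Z(h,x)$ decreases by an amount in $[0,2-1/M]$. The same is then true of both minima defining the margin. The margin is infinite exactly when all of $\CH$ labels $x$ by $y$, which does not depend on $Z$.
\end{proof}

\begin{proof}[Proof of part (1)]
Take $b=2$. Fix $Z$ of length $N=n+1$, and draw the seed with probes taken from $Z_\CX$. Let $F_i$ be the event that $\mu(Z_{-i};x_i,y_i)=0$, and let $E_i$ be the event that no probe index equals $i$.

Conditioned on $E_i$, the probe points, marks and noise have exactly the distribution that the regularizer uses on the training sample $Z_{-i}$. The probability that some SRM minimizer errs at $x_i$ is therefore
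\[
\P(F_i\mid E_i)\le\P(F_i)+\P(E_i^c)\le\P\big(\mu(Z;x_i,y_i)<2\big)+\frac MN,
\]
where the last step uses Lemma~\ref{lem:delete}. Summing over $i$ and applying Proposition~\ref{prop:margin}, the expected number of mistakes is at most
\[ \E\bad(Z)+M\le\opt(Z)+O(\kappa\sqrt n\log^4n). \]
Divide by $N$ and use $\kappa=O(d\log n)$.
\end{proof}

\begin{proof}[Proof of part (2)]
Take $p=\lceil(n/\kappa^2)^{1/3}\rceil$ and $b=4p$. Let $S=(z_1,\dots,z_n)\sim D^n$. Condition on the seed and on the examples at the probe indices. Call the other indices \emph{free}. The examples at free indices remain independent with law $D$.

Let $V$ be the number of free $i$ with $\mu(S;z_i)\ge4p$, and put
\[ \alpha=D\{z:\mu(S;z)>0\},\qquad\nu=(V-p)_+/n. \]
Every induced learner has $L_D(A(S))\le1-\alpha$. We show that $\alpha$ is rarely much smaller than $\nu$.

For a set $I$ of $p$ free indices, let $C_I=\{z:\mu(S_{-I};z)>2p\}$. Lemma~\ref{lem:delete} has two consequences. First, $\mu(S;z_i)\ge4p$ implies $z_i\in C_I$. Second, every $z\in C_I$ has $\mu(S;z)>0$, so $D(C_I)\le\alpha$. The examples $(z_i)_{i\in I}$ are independent of $C_I$. With the convention $0/0=0$, we obtain
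\[
\E\,\frac{[\mu(S;z_i)\ge4p\text{ for all }i\in I]}{\alpha^p}\le\E\,\frac{[z_i\in C_I\text{ for all }i\in I]}{D(C_I)^p}\le1.
\]
Summing over $I$ gives $\E\big(\binom Vp/\alpha^p\big)\le n^p/p!$. As $\binom Vp\ge(V-p)_+^p/p!$, it follows that $\E(\nu/\alpha)^p\le1$.

When $\alpha<\nu\le1$, we have $\nu/\alpha\ge e^{\nu-\alpha}$. Thus $\E\,e^{p(\nu-\alpha)_+}\le2$, and Jensen's inequality gives $\E(\nu-\alpha)_+\le1/p$. This bound persists when we remove the conditioning.

At most $M$ indices are not free, so $n-V\le\bad(S)+M$. Hence
\[ L_D(A(S))\le\frac{\bad(S)+M+p}n+(\nu-\alpha)_+. \]
Write $L^*=\inf_{h\in\CH}L_D(h)$. For each $h\in\CH$ we have $\opt(S)/n\le L_S(h)$ and $\E|L_S(h)-L_D(h)|\le n^{-1/2}$. Letting $L_D(h)$ approach $L^*$ shows that $\E(\opt(S)/n-L^*)_+\le n^{-1/2}$. Applying Proposition~\ref{prop:margin} to each $S$, we conclude that
\[
\E\big(L_D(A(S))-L^*\big)_+\le O\big(\kappa\sqrt{p/n}\,\log^4n\big)+\frac{M+p}n+\frac1p+\frac1{\sqrt n}=O\big((\kappa^2/n)^{1/3}\log^4n\big).
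\]
Substituting $\kappa=O(d\log n)$ proves (2).
\end{proof}

For the final assertion of the theorem, an agnostically learnable class has finite DS dimension. Part (2) and Markov's inequality then show that all induced learners are agnostic PAC learners. The converse is immediate. \qed

\subsection{Proof of Corollary~\ref{cor:dist}}\label{app:cor}

Let $(\psi_\omega)$ be the regularizer from Theorem~\ref{thm:main}(1). Its value depends on $h$ only through the restriction of $h$ to the training and test points, and there are countably many such restrictions. Define
\[ \bar\psi(P,S_\CX,x)=\inf\ \E\,\psi_\omega(h,S_\CX,x), \]
where the infimum is over all couplings of the seed $\omega$ with a restriction $h\sim P$. This definition does not involve the training labels.

Fix $S$ and $x$, and write $F_\omega(h)=L_S(h)+\psi_\omega(h,S_\CX,x)$. Every coupling satisfies $\E F_\omega(h)\ge\E\min F_\omega$. Equality holds when $h$ is the first minimizer of $F_\omega$ in a fixed enumeration. Hence the minimum of $\E_{h\sim P}L_S(h)+\bar\psi(P,S_\CX,x)$ over $P$ is attained and equals $\E\min F_\omega$.

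Let $P$ be any minimizer. The values of $F_\omega$ are multiples of some $\eta>0$ that does not depend on $\omega$. For every $\epsilon>0$, there is a coupling with $h\sim P$ and $\E(F_\omega(h)-\min F_\omega)\le\epsilon\eta$. Under this coupling, $h$ minimizes $F_\omega$ except with probability $\epsilon$. Letting $\epsilon\to0$, we find that for every label $y$,
\[ \P_{h\sim P}(h(x)\ne y)\le\P_\omega\big(\text{some minimizer $h$ of $F_\omega$ has }h(x)\ne y\big). \]
The right side is the quantity bounded in the proof of Theorem~\ref{thm:main}(1). \qed

\end{document}
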